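# The Cost of Deterministic Robustness Certificates for $\ell_p$ Threat Models with $p>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Against $\ell_p$ attacks with $p\le 1$, smoothing can certify any classifier on quantized inputs with no probability of error, using a number of forward passes that does not depend on the dimension $d$. Levine and Feizi (2022) left open the case $p>1$, and $\ell_2$ in particular. We determine the cost of exact $\ell_2$ certification up to a constant factor. If an attack can change $k$ pixels, then certifying a constant fraction of the Gaussian smoothing radius takes $\Theta(k\ln(ed/k))$ evaluations of the base classifier. The same holds for every finite $p\ge2$. For $1<p<2$, the cost is $k^{2-2/p}$ up to a logarithmic factor. The lower bounds apply to every black-box method, whatever its noise, training procedure or voting rule. We also show that a symmetric threat model admits a dimension-free method exactly when the known $\ell_1$ certificate already covers it. On 8-bit ImageNet inputs, certifying radius 2.7 wherever Gaussian smoothing certifies radius 3 takes at least 27,400 evaluations. Our matching upper bound is efficient in evaluations, but not in running time.

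## 1 Introduction

Small, deliberately chosen changes to an image can alter the prediction of a deep classifier (Szegedy et al., 2014). A certified defense attaches to its prediction a proof that no perturbation in a given set can change it. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) obtains such certificates from any base classifier by voting over noisy copies of the input. The vote is estimated by sampling, so each certificate has some probability of being wrong.

Levine and Feizi (2021) removed this error for $\ell_1$ attacks on quantized inputs. Their method evaluates the base classifier on a list of coarsened inputs, whose length is independent of the dimension $d$. Levine and Feizi (2022) extended it to $p<1$, and to all metrics that are sums of concave functions of the coordinate differences. They posed $p>1$ as an open problem, noting that their technique needs concavity.

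In this work, we show that this obstacle is shared by all black-box methods, and we measure it. Suppose pixel values are multiples of $1/q$. An $\ell_2$ attack of radius $r$ can then change up to $k=\min\{d,(rq)^2\}$ pixels. We prove that

$$\Theta\big(k\ln(ed/k)\big)$$

evaluations are necessary and sufficient for error-free certificates within a constant factor of the Gaussian radius. Quantization therefore lowers the cost from linear to logarithmic in $d$, but cannot remove the dependence on $d$.

The lower bound asks very little of the defense. It may choose its queries adaptively, abstain, encode inputs in any way, and use a base classifier trained with knowledge of its seed. We require only that it can be trained to give different certified labels to *two* distant images.

In summary, we give tight bounds for $2\le p<\infty$, bounds that are tight up to a logarithm for $1<p<2$, and an exact criterion for dimension-free certification. The $\ell_p$ bounds also hold for methods that simply fix their random seed and accept a 10% chance that the seed is bad.

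## 2 Related Works

Deterministic $\ell_2$ certificates are available for networks built to be Lipschitz, now at large scale (Hu et al., 2026; see Brau et al., 2026, for a survey). These methods restrict the architecture. For an unrestricted base classifier, the deterministic $\ell_2$ smoothing of Kao et al. (2020) has cost exponential in the smoothed dimension. Other work lowers the cost of smoothing while keeping a probabilistic guarantee (Voráček, 2024; Zargarbashi et al., 2026).

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) bound the *amount of noise* needed for $p>2$, rather than the number of evaluations. Closer to our question, Jordan et al. (2023) rule out dimension-free deterministic smoothing of Lipschitz objectives in optimization. Vander Woude et al. (2022) show that deterministic rounding of $\mathbb R^d$ forces $d+1$ cells to meet. Both results concern continuous domains, and quantization is what lets the $\ell_1$ method avoid such obstructions. We know of no earlier lower bound for exact smoothing certificates on quantized inputs.

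Our proofs draw on several known ideas. Lemma 1 is the rectangle method of communication complexity (Kushilevitz and Nisan, 1997). The Markov chain behind Theorem 2 comes from entropy proofs of path-counting inequalities (Kopparty and Rossman, 2011). Axis-parallel and diagonal moves on a discrete torus are also compared in the theory of metric cotype (Mendel and Naor, 2008). Theorem 3(b) uses the coupling of Marton (1986). Sharing samples through a Poisson process is standard in channel simulation (Li and El Gamal, 2018). Theorem 6 uses the counting argument that bounds the sensitivity of narrow DNFs (Boppana, 1997).

## 3 Notation and Preliminaries

Inputs lie in $\mathcal X=\{0,1/q,\dots,1\}^d$. We allow $q=\infty$, meaning that $\mathcal X=[0,1]^d$ and every real number counts as a multiple of $1/q$. Let $Z$ be a standard Gaussian vector and $\Phi$ the standard normal distribution function. The symbol $C_p$ denotes constants that depend only on $p$.

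A *threat set* is a bounded set $B\ni0$ of vectors whose entries are multiples of $1/q$. Its Gaussian width is $w(B)=\mathbb E\sup_{v\in B}\langle v,Z\rangle$. For positive $r\ge1/q$, let $B_p(r)$ consist of all such vectors with $\|v\|_p\le r$, and define

$$k:=\min\{d,(rq)^p\},\qquad \rho:=r\,k^{1/2-1/p}.$$

Every vector in $B_p(r)$ has at most $k$ nonzero entries and Euclidean length at most $\max\{r,\rho\}$. The number $\rho$ is the Euclidean length of an attack spread evenly over $k$ pixels.

**Definition 1 (Certifier).** A *base classifier* is a function $f:\Omega\to\{0,1\}$, where $\Omega$ is any set. An *$N$-query certifier* draws a seed $s$ once. Given $s$ and an input $x\in\mathcal X$, it runs deterministically, evaluates $f$ at up to $N$ adaptively chosen points, and outputs a label. It may also mark $x$ as *certified*.

The certifier is *sound* for $(f,s)$ if, whenever $x$ is certified, all inputs in $\mathcal X\cap(x+B)$ receive the same label as $x$. It is *exact* if it is sound for all $(f,s)$.

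We assume that the events involving the seed below are measurable. A failure of soundness is witnessed by at most $2N$ values of $f$. It is therefore equivalent to require exactness only on a class of networks that can fit arbitrary labels on any $2N$ points.

A certifier that never certifies is exact, so we also need a notion of usefulness.

**Definition 2 (Resolution and Gaussian matching).** A certifier *separates* $(x,y)$ if, with probability at least $1/3$ over the seed, there is a base classifier for which $x$ is certified with label 0 and $y$ is certified with label 1. It has *resolution $R$* if it separates every pair with $\|x-y\|_2\ge2R$.

A certifier with $\Omega=\mathbb R^d$ *matches Gaussian smoothing at $(\sigma,R)$* if the following holds for every Borel $f$. Whenever $\Pr[f(x+\sigma Z)=c]\ge\Phi(R/\sigma)$, it certifies $x$ with label $c$ with probability at least $2/3$ over the seed.

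The last condition on $f$ and $x$ is the one under which Gaussian smoothing certifies radius $R$. Indeed, Cohen et al. (2019) show that it implies

$$\Pr[f(x+v+\sigma Z)=c]\ \ge\ \Phi\big((R-\|v\|_2)/\sigma\big).\tag{1}$$

Matching Gaussian smoothing implies resolution $R$: take $f$ to be the halfspace that bisects $x$ and $y$. We prove our main lower bound under the weaker requirement, and our upper bound meets the stronger one.

We will compare with the following result, restated in our notation.

**Theorem 1 (Levine and Feizi, 2021).** *Let $q<\infty$ and let $\Lambda$ be a positive multiple of $1/q$. There are $\Lambda q$ partitions of $\mathcal X$ into boxes with two properties. Inputs in the same box differ by less than $\Lambda$ in every coordinate. Any $x,y$ lie in different boxes in at most a fraction $\|x-y\|_1/\Lambda$ of the partitions.*

Voting over the boxes that contain $x$ gives an exact $\ell_1$ certifier with $\Lambda q$ queries.

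## 4 Proposed Method

Our method for proving lower bounds has two steps. First, we run the certifier on a *random* base classifier. If some base classifier separates $x$ from $y$, then a random one does so with probability at least $4^{-N}$, since only $2N$ of its values are read. Hence a single base classifier separates about a $4^{-N}$ fraction of distant pairs.

Second, we show that a classifier separating this many distant pairs must also separate a nearby pair. We join the distant pairs by straight lines. These lines cross often, so we can start on one, switch lines at every step, and still end at a point with the opposite label. The next theorem makes this precise.

**Theorem 2.** *Let $G$ be a finite abelian group. Let $u$ be uniform on $G$, and let $v$ be an independent random element of $G$. Let $l_1,\dots,l_t$ be integers with sum $l$, and let $V_0,V_1\subseteq G$ satisfy*

$$\pi:=\Pr[u\in V_0,\ u+lv\in V_1]>0.$$

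*(a) If $v_1,\dots,v_t$ are independent copies of $v$, then*

$$\Pr[l_1v_1+\dots+l_tv_t\in V_1-V_0]\ \ge\ \pi^t.$$

*(b) If $v$ is uniform on $d$ elements and $\pi>\binom t2/d$, then $l_1v_1+\dots+l_tv_t\in V_1-V_0$ for some distinct $v_1,\dots,v_t$ among those elements.*

To see the role of $p$, let $v$ be a sparse 0/1 vector. The straight line $tv$ has length $t\|v\|_p$, while a walk of $t$ steps with disjoint supports has length $t^{1/p}\|v\|_p$. The walk is shorter exactly when $p>1$. Soundness then forces every walk from one label to the other to reuse many coordinates. This is very unlikely for a random walk, so $\pi$ must be small and $N$ must be large.

**Theorem 3.** *Let $1<p<\infty$ and $\kappa:=R/\rho\ge1$. Suppose an exact $N$-query certifier for $B_p(r)$ has resolution $R$.*

*(a) If $\min\{k,\sqrt k/\rho\}\ge C_p\kappa^2$, then*

$$N\ \ge\ \frac{k\ln(ed/k)}{C_p\,\kappa^{2p}}-2.$$

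*(b) If $p\le2$, then*

$$N\ \ge\ \frac{k}{6400\,\kappa^2}-R^2-3.$$

Note that $\sqrt k/\rho=\min\{q,d^{1/p}/r\}$. For bounded $\kappa$, the hypothesis of (a) thus excludes only attacks on very few pixels, very coarse quantization, and radii comparable to the diameter of $\mathcal X$. All proofs are in Appendix A.

## 5 Quantization and Derandomization

We first identify when quantization gives a dimension-free cost. Call a threat set *symmetric* if it is closed under permuting coordinates, changing signs, and reducing the magnitudes of entries. A *one-pixel pair* is a pair of inputs that differ by at least $2R$ in one coordinate and agree elsewhere.

**Theorem 4.** *Let $q<\infty$, let $R\le1/2$ be a positive multiple of $1/q$, and let $B$ be symmetric. Consider exact certifiers for $B$ that separate every one-pixel pair.*

*(a) If $\|v\|_1<R$ for all $v\in B$, then the method of Theorem 1 gives one with $2Rq$ queries.*

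*(b) Otherwise, every such certifier has $N\ge\frac12\log_2(d/q^3)-1$.*

So, for fixed $q$ and $o(\log d)$ queries, nothing can be certified beyond the $\ell_1$ ball of Theorem 1. For $p>1$, the radius must satisfy $r<(Rq)^{1/p}/q$, which is what the $\ell_1$ certificate yields through norm inequalities on the grid.

We now show that Theorem 3 is essentially the only obstacle to derandomization. The construction lets nearby inputs share most of their Gaussian samples.

**Definition 3 (Shared-sample smoothing).** Fix parameters $\nu,b>0$ and a budget $N$. The seed is a Poisson process of points $(z,\tau)\in\mathbb R^d\times(0,\infty)$ with constant intensity $\nu$. Let $\varphi_\sigma$ be the density of $\sigma Z$. The *depth* of a point at input $x$ is $\ln(\varphi_\sigma(z-x)/\tau)$, and the point *votes at $x$* if its depth is nonnegative.

- The label of $x$ is the majority value of $f(z)$ among its voters. It is 0 if there is a tie or if there are more than $N$ voters.
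- If at most $N$ points have depth at least $-b$ at $x$, evaluate $f$ at all of them. Certify $x$ if every base classifier consistent with these values gives the same label to all of $\mathcal X\cap(x+B)$. In all other cases, do not certify.

This certifier makes at most $N$ queries and is exact by construction. What needs proof is that it usually certifies.

**Theorem 5.** *Let $a>0$, $0<\epsilon<1$ and $R=a\sigma$. Suppose $B$ lies in the Euclidean ball of radius $(1-\epsilon)R$. For suitable parameters, shared-sample smoothing matches Gaussian smoothing at $(\sigma,R)$ with*

$$N\le C(a,\epsilon)\big(1+w(B)^2/\sigma^2\big).$$

*Moreover, $w(B_p(r))^2\le C_p\,\rho^2k\ln(ed/k)$ for $1<p<\infty$.*

A simpler way to derandomize is to train the model, draw a seed, and hope that the seed is good for all inputs. This does not lower the order of the cost.

**Theorem 6.** *Suppose an $N$-query certifier for $B_p(r)$ matches Gaussian smoothing at $(\sigma,R)$. Suppose also that, for each fixed Borel $f$, it is sound with probability at least $0.9$ over the seed. Let $d$ be large enough in terms of $\sigma$ and $R$. Then either $N\ge cd/(1+\sigma^2)$ for an absolute constant $c>0$, or the bounds of Theorem 3 apply with $(d,R,N)$ replaced by $(\lfloor d/2\rfloor,2R,N+1)$.*

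## 6 Results

Combining the upper and lower bounds gives our main result.

**Corollary 1.** *Fix $1<p<\infty$, $\sigma,R>0$ and $0<\epsilon<1/2$. Suppose that $\epsilon R\le\max\{r,\rho\}\le(1-\epsilon)R$ and that $k$ exceeds a sufficiently large constant. Let $N^*$ be the least number of queries of an exact certifier for $B_p(r)$ that matches Gaussian smoothing at $(\sigma,R)$.*

*(a) If $p\ge2$, then $N^*=\Theta\big(k\ln(ed/k)\big)$.*

*(b) If $p<2$, then*

$$\Omega\big(k^{2-2/p}+k^{p-1}\ln(ed/k)\big)\ \le\ N^*\ \le\ O\big(k^{2-2/p}\ln(ed/k)\big).$$

*All constants depend only on $p,\sigma,R,\epsilon$. The same bounds hold under the weaker soundness requirement of Theorem 6.*

For real-valued inputs, $k=d$, so the bounds in (b) also match. In that case Theorems 3(b) and 5 give the whole tradeoff between cost and radius. For $1<p\le2$ and every $r\le(1-\epsilon)R$,

$$N^*=\Theta\big(1+(r/R)^2d^{\,2-2/p}\big).$$

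Theorem 2 also gives meaningful numbers at practical sizes. Table 1 is derived in Appendix B.

| Certified $\ell_2$ radius $r$ | 2.0 | 2.4 | 2.7 |
|---|---|---|---|
| Evaluations required, at least | 3,800 | 13,900 | 27,400 |

*Table 1: Lower bounds for every exact certifier with resolution $R=3$ on 8-bit ImageNet inputs ($d=150{,}528$, $q=255$).*

For comparison, Levine and Feizi (2022) use at most 18,000 evaluations for $\ell_{1/2}$ on ImageNet. Monte Carlo certification commonly uses 100,000 (Cohen et al., 2019). At 90% of the Gaussian radius, no exact method can improve on that figure by a factor of four.

## 7 Societal Impacts, Limitations, and Environmental Impact

Our lower bounds concern worst-case guarantees from black-box access with binary outputs. They are not attacks on deployed models. They do not constrain methods that inspect the weights, or methods that draw fresh randomness for each input and accept a small error probability. They do place a floor on the computation, and hence the energy, that exact black-box certification can require.

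Our upper bound counts only evaluations of the base classifier. A direct implementation takes time exponential in $d$, so it is not a practical defense. A gap of at most $\ln(ed/k)$ remains for $1<p<2$ on quantized inputs, and Corollary 1 does not cover $p=\infty$. Theorem 4(b) is informative only when $d$ is much larger than $q^3$.

## 8 Conclusion

We determined, up to a constant factor, how many evaluations exact $\ell_2$ certification requires. We also showed that the $\ell_1$ ball is the exact limit of dimension-free methods for symmetric threat models. The main open problem is whether the optimal number of evaluations can be attained in polynomial time.

## References

- A. Blum, T. Dick, N. Manoj, H. Zhang (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517.
- R. Boppana (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63.
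- F. Brau, G. Piras, M. Pintor, B. Biggio (2026). Lipschitz thinking: ten years of certifiable-by-design robust neural networks. arXiv:2610.06252.
- J. Cohen, E. Rosenfeld, J. Z. Kolter (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- K. Hu, H. Hu, M. Fredrikson (2026). LipNeXt: scaling up Lipschitz-based certified robustness to billion-parameter models. arXiv:2601.18513.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis (2023). Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.
- C.-C. Kao, J.-B. Ko, C.-S. Lu (2020). Deterministic certification to adversarial attacks via Bernstein polynomial approximation. Preprint.
- S. Kopparty, B. Rossman (2011). The homomorphism domination exponent. *European Journal of Combinatorics* 32.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi (2020). Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*.
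- E. Kushilevitz, N. Nisan (1997). *Communication Complexity*. Cambridge University Press.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
- M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- A. Levine, S. Feizi (2021). Improved, deterministic smoothing for $\ell_1$ certified robustness. *ICML*. arXiv:2103.10834.
- A. Levine, S. Feizi (2022). Provable adversarial robustness for fractional $\ell_p$ threat models. *AISTATS*. arXiv:2203.08945.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.
- M. Mendel, A. Naor (2008). Metric cotype. *Annals of Mathematics* 168.
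- C. Szegedy et al. (2014). Intriguing properties of neural networks. *ICLR*.
- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran (2022). Geometry of rounding. Preprint.
- V. Voráček (2024). Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. arXiv:2406.17830.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li (2020). Randomized smoothing of all shapes and sizes. *ICML*.
- S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski (2026). Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Let $Q$ be the law of $(u,v)$ conditioned on the event that defines $\pi$. Put $y_j=u+(l_1+\dots+l_j)v$, and let $Q_j$ be the law of $y_j$ under $Q$. Before conditioning, $y_{j-1}$ is uniform and independent of $v$. So, for $y$ in the support of $Q_{j-1}$,

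$$Q(v=g\mid y_{j-1}=y)\le\Pr[v=g]\,L_j(y),\qquad L_j(y):=\frac1{\pi|G|\,Q_{j-1}(y)}.\tag{2}$$

Define a Markov chain as follows. Draw $Y_0$ from $Q_0$. Given the past, draw $W_j$ from $Q(v\in\cdot\mid y_{j-1}=Y_{j-1})$ and set $Y_j=Y_{j-1}+l_jW_j$. By induction, $Y_j$ has law $Q_j$. Thus $Y_0\in V_0$ and $Y_t\in V_1$ always, and

$$\mathbb E\,L_j(Y_{j-1})\le1/\pi.\tag{3}$$

In particular, $(W_1,\dots,W_t)$ always belongs to $\mathcal A:=\{(g_j):\sum_jl_jg_j\in V_1-V_0\}$.

**Part (a).** Condition on $Y_0$, sum over the possible step sequences, and apply (2). This gives

$$\mathbb E\prod_jL_j(Y_{j-1})^{-1}\le\sum_{g\in\mathcal A}\prod_j\Pr[v=g_j]=\Pr[(v_1,\dots,v_t)\in\mathcal A].$$

By two applications of Jensen's inequality and (3), the left side is at least $\exp\big(-\sum_j\mathbb E\ln L_j(Y_{j-1})\big)\ge\pi^t$.

**Part (b).** By (2), given the past, $W_j$ repeats an earlier step with probability at most $(j-1)L_j(Y_{j-1})/d$. By (3), the probability of any repetition is at most $\binom t2/(\pi d)<1$. ∎

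### A.2 Proof of Theorem 3

We begin with the reduction to a single base classifier.

**Lemma 1.** *Let $(X,Y)$ be a finitely supported random pair of inputs. Suppose that, with probability at least $\beta$, it is a pair separated by a given $N$-query certifier. Then for some $(f,s)$, the sets $U_c$ of inputs certified with label $c$ satisfy*

$$\Pr[X\in U_0,\ Y\in U_1]\ge\beta\,4^{-N}/3.$$

*If the certifier is exact, then $U_1-U_0$ is disjoint from $B$.*

*Proof.* By averaging, there is a seed for which $(X,Y)$ has a separating base classifier with probability at least $\beta/3$. Fix that seed. Only finitely many points can be queried on the inputs in question, so we may give $f$ independent uniform values on them. If a pair has a separating classifier, then $f$ agrees with it on the at most $2N$ points queried at the two inputs with probability at least $4^{-N}$. In that case $f$ produces the same two outputs. Averaging over $f$ proves the inequality. The last claim follows from soundness. ∎

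To apply Theorem 2, we fold a torus onto the input grid. Let $h>0$ be a multiple of $1/q$ with $nh\le1$, and define

$$\phi:\mathbb Z_{2n}^d\to\mathcal X,\qquad\phi(u)_i=h\min\{u_i,\,2n-u_i\}\quad(0\le u_i<2n).$$

For every integer vector $S$,

$$|\phi(u+S)_i-\phi(u)_i|\le h|S_i|.\tag{4}$$

Equality holds unless the move from $u_i$ to $u_i+S_i$ has a multiple of $n$ in its interior. In that case we say that the coordinate *folds*.

For both parts, choose a multiple $h$ of $1/q$ with

$$\frac{\rho}{2\sqrt k}\le h\le\frac\rho{\sqrt k}=rk^{-1/p}.\tag{5}$$

This is possible because $rk^{-1/p}\ge1/q$.

**Part (a).** Set

$$A=\sum_{j\ge1}\frac{j^p}{j!}\ge e,\qquad t=\lceil128A\kappa^2\rceil,\qquad m=\Big\lfloor\frac k{2At}\Big\rfloor,\qquad n=2t.$$

For $C_p$ large, the hypothesis gives $m\ge1$ and $nh\le1$. Hence also $m\ge k/(4At)$.

*The straight line is long.* Let $u$ be uniform on $\mathbb Z_{2n}^d$, and let $v$ be the indicator vector of a uniformly random set of $m$ coordinates. In the move from $u$ to $u+tv$, each of these coordinates independently avoids folding with probability at least $1/2$. So, with probability at least $1/2$, at least $m/2$ of them avoid it, and then

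$$\|\phi(u+tv)-\phi(u)\|_2^2\ge\frac{h^2t^2m}2\ge\frac{\rho^2t}{32A}\ge4R^2.$$

Apply Lemma 1 to this pair, and put $V_c=\phi^{-1}(U_c)$. Then $\pi\ge4^{-N}/6$.

Let $S=v_1+\dots+v_t$ be a sum of independent copies of $v$. If $S$ reduces to an element of $V_1-V_0$, then soundness and (4) give $h\|S\|_p>r$. By (5), this implies $\|S\|_p^p>k$. Theorem 2(a), with all $l_j=1$, now yields

$$(4^{-N}/6)^t\le\Pr\big[\|S\|_p^p>k\big].\tag{6}$$

*The walk is short.* Put $\theta=mt/d\le k/(ed)$. One step contains $j$ prescribed coordinates with probability at most $(m/d)^j$. Take a union bound over which steps hit which coordinates. For any set $I$ of coordinates and any integers $j_i\ge1$, this gives

$$\Pr[S_i=j_i\text{ for all }i\in I]\le\prod_{i\in I}\binom t{j_i}\Big(\frac md\Big)^{j_i}\le\prod_{i\in I}\frac{\theta^{j_i}}{j_i!}.\tag{7}$$

Let $\lambda=\ln(1/\theta)/(2t^{p-1})$. Define $\psi(j)=e^{\lambda j^p}-1$ for $2\le j\le t$, and $\psi(j)=0$ otherwise. Since $e^x-1\le xe^x$, and $j^p\le jt^{p-1}$ for $j\le t$, we have $\psi(j)\le\lambda j^p\theta^{-j/2}$. Expanding the product and using (7),

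$$\mathbb E\prod_i\big(1+\psi(S_i)\big)\le\Big(1+\lambda\sum_{j\ge2}\frac{j^p\theta^{j/2}}{j!}\Big)^d\le e^{\lambda(A-1)mt}.$$

Every $S_i$ is at most $t$, and the coordinates with $S_i=1$ contribute at most $mt$ to $\|S\|_p^p$. Therefore $\mathbb E\,e^{\lambda\|S\|_p^p}\le e^{\lambda Amt}\le e^{\lambda k/2}$. By Markov's inequality, the right side of (6) is at most $e^{-\lambda k/2}$. We conclude that

$$\ln(6\cdot4^N)\ge\frac{k\ln(ed/k)}{4t^p}.$$

Since $t\le129A\kappa^2$, this proves (a).

**Part (b).** We may assume $\sqrt k\ge80\kappa R$, because otherwise the claimed bound is negative. Set

$$M=16R^2/h^2,\qquad m=\min\{d,\lceil M\rceil\},\qquad t=\lceil M/m\rceil.$$

By (5), $16k\le M\le64\kappa^2k$. It follows that $m\ge k$ and $M\le mt\le2M$. Also,

$$th\le2Mh/k\le64\kappa R/\sqrt k<1.$$

For $\xi\in\{0,1\}^{m\times t}$, let $S(\xi)\in\mathbb Z^d$ be its vector of row sums, padded with zeros. Then $hS(\xi)\in\mathcal X$.

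Let $\xi,\xi'$ be independent and uniform, and put $D=\|S(\xi)-S(\xi')\|_2^2$. Each bit difference is symmetric, with second and fourth moments $1/2$. So $\mathbb ED=mt/2$ and $\mathbb ED^2\le3(\mathbb ED)^2$. By the Paley–Zygmund inequality, $h^2D\ge h^2mt/4\ge4R^2$ with probability at least $1/12$.

Lemma 1 gives sets $E_0,E_1\subseteq\{0,1\}^{m\times t}$ whose uniform measures have product at least $e^{-K}$, where $K=\ln(36\cdot4^N)$. By soundness and (5),

$$\|S(\xi')-S(\xi)\|_p>k^{1/p}\qquad\text{for all }\xi\in E_0,\ \xi'\in E_1.\tag{8}$$

Now sample $\xi$ uniformly from $E_0$ and $\xi'$ uniformly from $E_1$, one bit at a time, coupling each pair of bits optimally. Let $\delta_j$ be the conditional mean of $\xi'_j-\xi_j$ given the past. The two bits then differ with conditional probability $|\delta_j|$. Compare each bit with a fair coin. Pinsker's inequality and the chain rule for relative entropy give $\mathbb E\sum_j\delta_j^2\le K$. Hence

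$$\mathbb E\sum_j|\delta_j|\le H:=\sqrt{mtK}.$$

Write $S(\xi')-S(\xi)=\Delta+\Delta'$, where $\Delta$ is the vector of row sums of the $\delta_j$. By Cauchy–Schwarz within each row,

$$\mathbb E\|\Delta\|_p\le m^{1/p-1/2}\sqrt{tK}=Hm^{1/p-1}\le Hk^{1/p-1}.$$

The remainder $\Delta'$ is a sum of martingale differences, so $\mathbb E\|\Delta'\|_2^2\le H$. Also $\mathbb E\|\Delta'\|_1\le2H$. Since $|x|^p\le|x|+x^2$, we get $\mathbb E\|\Delta'\|_p\le(3H)^{1/p}$.

With (8), these bounds give $1<H/k+(3H/k)^{1/p}$. As $1/6+2^{-1/2}<1$, this forces $H>k/6$. Therefore

$$K>\frac{k^2}{36mt}\ge\frac k{4608\kappa^2},$$

which proves (b). ∎

### A.3 Proof of Theorem 4

**Part (a).** Use Theorem 1 with $\Lambda=2R$, taking $\Omega$ to be the set of boxes. Output the majority vote, and certify when the vote is unanimous. A perturbation with $\|v\|_1<R$ changes fewer than half of the boxes, so this certifier is exact. No box contains both inputs of a one-pixel pair, so a suitable $f$ separates them.

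**Part (b).** By symmetry, $B$ contains a nonnegative vector of $\ell_1$ norm exactly $R$. Let its nonzero entries be $l_1/q,\dots,l_j/q$. Repeat the list $l_1,\dots,l_j$ twice. This gives $t=2j\le q$ step sizes with sum $l=2Rq\le q$.

Use $\phi$ with $n=q$ and $h=1/q$, and let $v$ be a uniformly random standard basis vector. If the moved coordinate of $u$ equals $0$ or $q$, then $(\phi(u),\phi(u+lv))$ is a one-pixel pair. This happens with probability $1/q$, so Lemma 1 gives $\pi\ge4^{-N}/(3q)$ for $V_c=\phi^{-1}(U_c)$.

Suppose that $\pi>\binom t2/d$. By Theorem 2(b), some walk from $V_0$ to $V_1$ uses $t$ distinct coordinates. Consider its position after $j$ steps. By (4) and symmetry, the image of this position differs from the image of each endpoint by an element of $B$. Soundness gives it both labels, a contradiction. Hence $4^{-N}/(3q)\le q^2/(2d)$, which implies the claim. ∎

### A.4 Proof of Theorem 5

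We use two standard inequalities (Ledoux and Talagrand, 1991).

*Symmetrization and contraction.* Let $\omega_1,\dots,\omega_J$ be i.i.d., and let $\varepsilon_j$ be independent random signs. Suppose $G_v(\omega)=\psi_\omega(H_v(\omega))$, where every $\psi_\omega$ is $L$-Lipschitz. Then

$$\mathbb E\sup_v\sum_j\big(\mathbb EG_v-G_v(\omega_j)\big)\le2L\,\mathbb E\sup_v\sum_j\varepsilon_jH_v(\omega_j).\tag{9}$$

*Chevet's inequality.* Let $Z_j$ be independent standard Gaussian vectors, and let $g_j$ be independent standard Gaussian scalars. For a countable set $T$ of finitely supported sequences,

$$\mathbb E\sup_{v\in B,\,\alpha\in T}\sum_j\alpha_j\langle v,Z_j\rangle\le2w(B)\sup_{\alpha\in T}\|\alpha\|_2+2\sup_{v\in B}\|v\|_2\ \mathbb E\sup_{\alpha\in T}\sum_j\alpha_jg_j.\tag{10}$$

Rescale so that $\sigma=1$, and write $w=w(B)$. Fix $f,x,c$ as in Definition 2. Describe a Poisson point by its offset $\zeta=z-x$ and its depth $E$ at $x$. In these coordinates the intensity is $\nu\varphi_1(\zeta)e^{-E}\,d\zeta\,dE$. The depth of the point at $x+v$ is

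$$E_v=E+\langle v,\zeta\rangle-\|v\|_2^2/2.$$

Call the point *queried* if $E\ge-b$. The number $J$ of queried points is Poisson with mean $\nu e^b$.

Let $\gamma=(2\Phi(\epsilon a)-1)/5$. By (1), $P_v:=\Pr[f(x+v+Z)=c]\ge\Phi(\epsilon a)$ for all $v\in B$. We can therefore choose $\eta>0$, depending only on $a$ and $\epsilon$, so that $e^{-\eta}P_v-e^\eta(1-P_v)\ge4\gamma$ on $B$.

Next, choose $b\ge1$, depending only on $a$ and $\epsilon$, so that

$$\Phi(a/2-b/a)\le\gamma,\qquad I:=\int_b^\infty e^y\,\mathbb E\Big(\frac{2ag}y-\frac1{30}\Big)_+dy\le\frac\gamma{30}.$$

Here $g$ is a standard Gaussian scalar, and its tail makes the integral converge. Finally, let $\nu=C'(1+w^2)$, with $C'$ large in terms of $a$ and $\epsilon$.

**Step 1: the queried voters favor $c$ throughout $x+B$.** Let $\chi(y)=\min\{1,\max\{0,y\}\}$. For each point, define

$$G_v=\begin{cases}\chi(E_v/\eta)&\text{if }f(z)=c,\\-\chi(1+E_v/\eta)&\text{otherwise.}\end{cases}$$

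The sum of $G_v$ over queried points is a lower bound on the lead of label $c$ among the queried voters at $x+v$.

Over all points, this sum has mean at least $\nu(e^{-\eta}P_v-e^\eta(1-P_v))\ge4\gamma\nu$. An unqueried voter at $x+v$ satisfies $\langle v,\zeta-v\rangle>b-\|v\|_2^2/2$. Among voters at $x+v$, the vector $\zeta-v$ is standard Gaussian. So the expected number of unqueried voters is at most $\nu\Phi(a/2-b/a)\le\gamma\nu$. The sum over queried points thus has mean at least $3\gamma\nu$.

Given $J$, the queried points are i.i.d. with standard Gaussian offsets. Apply (9) with $L=1/\eta$ and $H_v=\langle v,\zeta\rangle-\|v\|_2^2/2$. Its right side is at most $\sqrt J(2w+a^2)/\eta$. Since $|G_v|\le1$, the fluctuation of $J$ adds at most $\sqrt{\nu e^b}$ in expectation. So the largest amount by which the sum falls below its mean, over all $v\in B$, has expected positive part

$$O\big(\sqrt{\nu e^b}\,(1+(w+a^2)/\eta)\big).$$

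Taking the positive part costs only the mean absolute deviation at $v=0$, which is at most $\sqrt{\nu e^b}$. For large $C'$, the displayed quantity is at most $\gamma\nu/10$. Hence, with probability at least $0.9$, the lead is at least $2\gamma\nu$ for every $v\in B$.

**Step 2: few unqueried points vote.** Let $J_0=\lceil\gamma\nu\rceil$. Enumerate the unqueried points as $(\zeta_j,E_j)$. If point $j$ votes at $x+v$, then $\langle v,\zeta_j\rangle\ge|E_j|$. So if $J_0$ of them vote at a single input of $x+B$, then

$$Y:=\sup_{v\in B}\ \sup_{|S|=J_0}\ \sum_{j\in S}\frac{\langle v,\zeta_j\rangle}{|E_j|}\ \ge\ J_0.$$

Given the depths, the offsets are independent standard Gaussians. Apply (10), and bound each term $2ag_j/|E_j|$ by $\frac1{30}+(2ag_j/|E_j|-\frac1{30})_+$. Averaging over the depths gives

$$\mathbb EY\le\frac{2w\sqrt{J_0}}b+\frac{J_0}{30}+\nu I\le\frac{J_0}{10}$$

for large $C'$. Since $0\in B$, we have $Y\ge0$. By Markov's inequality, with probability at least $0.9$, every input of $x+B$ has fewer than $\gamma\nu$ unqueried voters.

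**Step 3: conclusion.** With probability at least $0.9$, we also have $J\le2\nu e^b$. Set $N=\lceil2\nu e^b\rceil+J_0$. All three events hold with probability at least $0.7$. When they do, every input of $x+B$ has at most $N$ voters, and $c$ wins its vote whatever the unqueried values of $f$ are. So $x$ is certified with label $c$.

**The width bound.** Let $p'=p/(p-1)$ and $\lambda=\sqrt{2\ln(d/k)}$. Every $v\in B_p(r)$ has at most $k$ nonzero entries, so $\|v\|_1\le rk^{1/p'}$. By Hölder's inequality,

$$\langle v,Z\rangle\le\lambda rk^{1/p'}+r\,\big\|(|Z|-\lambda)_+\big\|_{p'}.$$

Since $\mathbb E(|g|-\lambda)_+^{p'}\le e^{-\lambda^2/2}\,\mathbb E|g|^{p'}$, we obtain $w(B_p(r))\le rk^{1/p'}(\lambda+C_p)$. The claim follows because $rk^{1/p'}=\rho\sqrt k$. ∎

### A.5 Proof of Theorem 6

Call the first $\lfloor d/2\rfloor$ coordinates the *data*, and the remaining $d'$ coordinates the *address*. Let $\mathcal P$ be any finitely supported distribution on pairs of data vectors at distance at least $4R$. We show that, unless $N\ge cd/(1+\sigma^2)$, there are sets $U_0,U_1$ of data vectors with

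$$(U_1-U_0)\cap B_p(r)=\emptyset,\qquad\mathcal P(U_0\times U_1)\ge4^{-N}/10.$$

After conditioning on the pair being distant, this replaces Lemma 1, with $N+1$ in place of $N$. The proof of Theorem 3 uses the certifier in no other way.

**Many regions.** Let $J=\lfloor\exp(d'/(64(1+\sigma^2)))\rfloor$. If $J<40N4^N$, the first alternative holds, so assume $J\ge40N4^N$.

Greedy selection and Hoeffding's inequality give addresses $c_1,\dots,c_J\in\{0,1\}^{d'}$ at pairwise Hamming distance at least $d'/4$. Divide $\mathbb R^d$ into $J$ regions according to the nearest address. Starting from address $c_j$, the noise $\sigma Z$ leaves region $j$ with probability at most $Je^{-d'/(32\sigma^2)}$. For large $d$, this is at most $\Phi(2R/\sigma)-\Phi(R/\sigma)$.

We consider only the finitely many inputs whose data occurs in $\mathcal P$ and whose address is some $c_j$. A *conflict* is a pair of these inputs, certified with different labels, whose difference lies in $B_p(r)$. Choose a grid of cubes in $\mathbb R^d$ so fine that, with probability at least $0.99$ over the seed, distinct points that can be queried on these inputs lie in distinct cubes.

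**A random classifier.** Define $F$ independently on each region. With probability $1/2$, use the bisecting halfspace of a fresh pair from $\mathcal P$. Otherwise, use independent fair bits on the cubes.

Independently, draw a uniform index $i$ and a pair $(x,y)\sim\mathcal P$. Let $F^+$ be $F$ with region $i$ overwritten by the bisector of $(x,y)$. Let $F^-$ be $F$ with region $i$ overwritten by fresh fair bits.

Under $F^+$, the inputs $(x,c_i)$ and $(y,c_i)$ satisfy the Gaussian condition of Definition 2 with labels 0 and 1. So, with probability at least $1/3-0.1-0.01>1/5$, both are certified with those labels, $F^+$ has no conflict, and the grid separates the possible queries. Given this, $F^-$ agrees with $F^+$ on the queries of these two inputs with probability at least $4^{-N}$.

Let $U_c$ be the set of data vectors $z$ occurring in $\mathcal P$ for which $(z,c_i)$ is certified with label $c$ under $F^-$. We have shown that

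$$\Pr\big[F^+\text{ has no conflict and }(x,y)\in U_0\times U_1\big]\ge4^{-N}/5.\tag{11}$$

**One region rarely creates a conflict.** Fix the seed. If a classifier has a conflict, call a region *critical* when every conflict queries it. A single conflict makes at most $2N$ queries, so there are at most $2N$ critical regions.

If $F^-$ has a conflict and $F^+$ does not, then region $i$ is critical for $F^-$. The pair $(i,F^-)$ is distributed as $(i,F)$ conditioned on an event of probability $1/2$. So this case has probability at most $4N/J\le4^{-N}/10$.

By (11), with probability at least $4^{-N}/10$, the classifier $F^-$ has no conflict and $(x,y)\in U_0\times U_1$. The pair $(x,y)$ is independent of the seed, $i$ and $F^-$. Fixing these three suitably gives the required sets. ∎

### A.6 Proof of Corollary 1

Theorem 5 gives $N^*=O(1+\rho^2k\ln(ed/k))$, and matching Gaussian smoothing implies resolution $R$.

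If $p\ge2$, then $\rho=\Theta(1)$ and $1\le\kappa\le1/\epsilon$. Theorem 3(a) applies for large $k$ and matches the upper bound.

If $p<2$, then $r=\Theta(1)$ and $\kappa^2=\Theta(k^{2/p-1})$. Both $k$ and $\sqrt k/\rho=k^{1/p}/r$ grow faster than $\kappa^2$, so Theorem 3(a) again applies for large $k$. It gives $\Omega(k^{p-1}\ln(ed/k))$, and Theorem 3(b) gives $\Omega(k^{2-2/p})$.

The last claim follows from Theorem 6. All of these lower bounds are $O(d)$, and halving $d$ changes $k$ and $\rho$ only by constant factors. ∎

## Appendix B: Explicit Bounds for ImageNet

Use $\phi$ with $n=255$ and $h=1/255$. Take $t=4$ unit steps, with $v$ uniform on $\{-1,1\}^d$.

In the move from $u$ to $u+4v$, each coordinate folds with probability $3/255$. By Markov's inequality, with probability at least $1/2$, at most $6d/255$ coordinates fold. The two images are then at distance at least

$$\frac4{255}\sqrt{\frac{249\,d}{255}}>6.01>2R.$$

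Lemma 1 gives $\pi\ge4^{-N}/6$.

The walk $S=v_1+\dots+v_4$ has even entries, so $S/2$ is an integer vector. Suppose that $S$ leads from $u\in V_0$ to a point of $V_1$, and that $\|S/2\|_2\le255r$. By (4), $\phi(u+S/2)$ is then within distance $r$ of two inputs certified with different labels, which is impossible. Theorem 2(a) therefore gives

$$(4^{-N}/6)^4\le\Pr\big[\|S/2\|_2^2>(255r)^2\big].$$

The variables $(S_i/2)^2$ are independent, and equal $0$, $1$ and $4$ with probabilities $3/8$, $1/2$ and $1/8$. By Chernoff's bound, for every $\lambda>0$,

$$N\ \ge\ \frac{\lambda(255r)^2-d\ln\big(\tfrac38+\tfrac12e^\lambda+\tfrac18e^{4\lambda}\big)}{4\ln4}-\frac{\ln6}{\ln4}.$$

Taking $\lambda=0.35$, $0.6$ and $0.9$ for $r=2.0$, $2.4$ and $2.7$, respectively, gives Table 1. ∎
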